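# LOWER CLOSURE THEOREMS FOR LAGRANGE PROBLEMS WITH DISTRIBUTED AND BOUNDARY CONTROLS UNDER SINGULAR INTEGRAL CONSTRAINTS AND ELLIPTIC STATE EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine how much convexity lower closure requires of the boundary controls of an elliptic system. Cowles [11, Theorem 4.1] proved lower closure for problems with controls in a domain $G$ and on its boundary $\Gamma$. Some left members of his state equations converge weakly and the others strongly, and his property $Q(\rho+1)$ demands convexity in the weakly convergent ones. Cesari [9], Berkovitz [3], Ioffe [17] and Balder [1] reduced hypotheses of this kind to a closed graph, a lower compactness condition, and that convexity. The convexity is necessary as long as all weakly convergent sequences are admitted. But the tangential and normal derivatives of solutions of an elliptic equation cannot oscillate independently on $\Gamma$. We exploit this in three steps.

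First, we replace the division into weak and strong components by a relation $S(t,D)(z_k-z)\to0$ in measure. The symbol $S(t,\xi)$ has order zero, is smooth and of constant rank in $\xi$, and is only measurable in $t$. For systems with closed graphs, a property $Q(S,p)$ gives lower closure along such sequences bounded in $L_p$, $1\le p\le\infty$, under the usual lower compactness condition. It is also necessary if the cost has an integrable lower bound and an admissible element exists (Theorem 4.1). Cowles's theorem is the case in which $S$ is a coordinate projection.

Second, let $G$ be a Lipschitz domain and $L$ a square elliptic system of any order $d$ with Lipschitz coefficients. Suppose that $x_k$ converges weakly in $W^{d-1}_q(G)$, $q>1$, and that $Lx_k$ and the boundary values of $D^{d-1}x_k$ converge weakly in $L_1$. We prove that a relation of the above kind then holds automatically on $\Gamma$, so that the corresponding property replaces convexity there. Under the two provisos above it remains necessary, if strongly convergent perturbations of the boundary equations are admitted. This is our main result (Theorem 4.2).

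Third, we give explicit criteria (§5). For plane domains, and continuous costs which are bounded below and have growth $p<\infty$, the property is equivalent to a form of plurisubharmonicity. For scalar second order equations in any dimension, with bounded boundary gradients, the constraint sets need only be convex in the normal derivative, although the tangential derivatives converge only weakly.

The closest earlier results concern constant rank *differential* constraints in the interior: the $\mathcal A$-quasiconvexity of Fonseca and Müller [13], and its closed form for extended valued integrands (Pedregal [18], Prosinski [19]). Our definition and the blow-up in §2 follow their pattern. Quadratic integrands under pseudodifferential constraints are covered by Tartar [22] and Gérard [15]. The description of Cauchy data on smooth boundaries by a symbol is due to Calderón and Seeley [20]. Quasiconvexity at the boundary (see [2]) concerns concentration in volume integrals and is a different condition. We know of no earlier lower closure theorem which uses the interior equation to weaken convexity in weakly convergent boundary data.

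## 2. A CLOSURE THEOREM

Let $T\subset\mathbb R^n$, $n\ge1$, be bounded and measurable. Functions on $T$ are extended by zero. A sequence is *null* if it tends to zero weakly in $L_1$; it is then equi-integrable. We write $w_k\approx w_k'$ if $w_k-w_k'\to0$ in measure.

A *multiplier* is a smooth complex matrix function $m(\xi)$ on $\mathbb R^n\setminus\{0\}$, positively homogeneous of degree zero. The operator $m(D)$ multiplies $e^{2\pi i\xi\cdot t}$ by $m(\xi)$. We denote by $\|m\|$ its $C^{n_0}$ norm on the unit sphere, with $n_0=n_0(n)$ large. If the multipliers $S(t)=S(t,\cdot)$ depend measurably on $t$, we expand $S=\sum a_l(t)Y_l(\xi/|\xi|)$ in spherical harmonics and put $S(t,D)=\sum a_l(t)Y_l(D)$.

We use the following classical facts [7, 21]. The operator $S(t,D)$ is a multiplication plus a principal value integral with kernel at most $C\|S(t)\|\,|t-\tau|^{-n}$. For $E\subset T$,

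$$|\{t\in E:|S(t,D)w|>\lambda\}|\le C\lambda^{-1}\sup_{t\in E}\|S(t)\|\;\|w\|_1. \tag{2.1}$$

On $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with $m(0)=0$, the operator $m(D)$ is a Calderón–Zygmund operator. It is of weak type (1,1) and bounded on $L_q$ for $1<q<\infty$. Its kernel differs from the Euclidean one by a function smooth in $(-1,1)^n$.

A *constraint* is a multiplier $S$ with $r$ columns whose kernels $\mathcal V(\xi)\subset\mathbb C^r$ have constant dimension and satisfy $\mathcal V(-\xi)=\overline{\mathcal V(\xi)}$. The Moore–Penrose inverse $S^+$ is then a multiplier. So is the orthogonal projection $P=S^+S$ onto $\mathcal V^\perp$, and $P(D)$ preserves real functions. A *constraint field* is a family $S(t)$ of constraints, measurable in $t$. We say that $z_k\to z$ *$S$-weakly* if

$$z_k-z\ \text{ is null}\qquad\text{and}\qquad S(t,D)(z_k-z)\approx0\ \text{ on }T.$$

Let $\mathcal P$ denote the probability measures with finite first moment on a Euclidean space, with the Kantorovich distance $\kappa$. Convergence in $\mathcal P$ means weak convergence together with convergence of the first absolute moments. Functions whose laws converge in $\mathcal P$ are therefore equi-integrable.

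For a constraint $S$, an *$S$-polynomial* is an $\mathbb R^r$-valued trigonometric polynomial

$$\varphi(\theta)=\sum_{\xi\in\mathbb Z^n\setminus\{0\}}c_\xi e^{2\pi i\xi\cdot\theta},\qquad c_\xi\in\mathcal V(\xi).$$

Let $\mathcal J(S)$ be the closure in $\mathcal P$ of the laws of the $S$-polynomials. Let $\mathcal J_p(S)$ consist of its members with finite $p$-th moment, or with compact support if $p=\infty$.

**Definition.** A closed set $Q$ of points $(z^0,z)\in\mathbb R^{1+r}$ has *property $Q(S,p)$* if it contains the barycenter of every $\tilde\sigma\in\mathcal P$ which is supported in $Q$ and whose $z$-marginal, translated to have mean zero, belongs to $\mathcal J_p(S)$.

Closed convex sets have this property. It is preserved by intersections and becomes weaker as $p$ increases.

**Lemma 2.1.** *Let $H$ be a principal value operator on $T$ of weak type (1,1) with kernel $O(|t-\tau|^{-n})$, or let $H=S(t,D)$. If $w_k$ is null and $a\in L_\infty(T)$ is scalar, then $H(aw_k)\approx aHw_k$.*

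*Proof.* The second case reduces to the first by restricting $t$ to sets on which $\|S(t)\|$ is bounded. If $a$ is Lipschitz, the commutator has kernel $O(|t-\tau|^{1-n})$. The part with $|t-\tau|<\delta$ has norm $O(\delta)$ on $L_1$. The rest has a bounded kernel, so its values on $w_k$ tend to zero pointwise.

In general, take uniformly bounded Lipschitz functions $a_i\to a$ a.e. By equi-integrability, $\sup_k\|(a-a_i)w_k\|_1\to0$. By the weak type bound, both $H((a-a_i)w_k)$ and $(a-a_i)Hw_k$ tend to zero in measure as $i\to\infty$, uniformly in $k$. ∎

The next lemma compensates for the unboundedness of $P(D)$ on $L_1$. This use of the Calderón–Zygmund decomposition goes back to Bourgain [4].

**Lemma 2.2.** *Let $S$ be a constraint. Let $w_j:\mathbb T^n\to\mathbb R^r$ be equi-integrable, with means tending to zero and $S(D)w_j\approx0$. Then there are $S$-polynomials $\varphi_j$ with $\|w_j-\varphi_j\|_1\to0$.*

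*Proof.* Write $w_j=g_j+b_j$ for the Calderón–Zygmund decomposition at a large height $\lambda$. Let $\Omega_j$ be the union of the selected cubes and $\Omega_j^*$ that of the enlarged cubes. By equi-integrability, $\varepsilon=\sup_j\int_{\Omega_j}|w_j|$ tends to zero as $\lambda\to\infty$. For any fixed multiplier $m$,

$$|\Omega^*_j|\le C\varepsilon/\lambda,\qquad\|g_j\|_2^2\le C\lambda,\qquad\|b_j\|_1+\int_{\mathbb T^n\setminus\Omega_j^*}|m(D)b_j|\le C\varepsilon.$$

Suppose that $m(D)w_j\approx0$, and put $E_j=\Omega_j^*\cup\{|m(D)w_j|>1\}$. Using the Schwarz inequality on $E_j$, and $g_j=w_j-b_j$ elsewhere, we obtain

$$\|m(D)g_j\|_1\le C(\lambda|E_j|)^{1/2}+C\varepsilon+\int\min(1,|m(D)w_j|).$$

Hence

$$\limsup_j\|m(D)g_j\|_1\le C\varepsilon^{1/2}. \tag{2.2}$$

Take $m=S$. Since $P(D)w_j=S^+(D)S(D)g_j+P(D)b_j$ and $\lambda$ is arbitrary, the weak type bound gives $P(D)w_j\approx0$. So (2.2) also holds for $m=P$.

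The real function $g_j-P(D)g_j-\int g_j$ has mean zero and Fourier coefficients in $\mathcal V(\xi)$. It lies within $C\varepsilon^{1/2}+o(1)$ of $w_j$ in $L_1$. Fejér means and a diagonal choice of $\lambda$ complete the proof. ∎

**Theorem 2.1 (a closure theorem).** *Let $S$ be a constraint field on $T$ and $1\le p\le\infty$. Let $Q(t,y)\subset\mathbb R^{1+r}$ be possibly empty sets, with $y$ in a Euclidean space, whose graphs*

$$\mathcal Q(t)=\{(y,z^0,z):(z^0,z)\in Q(t,y)\}$$

*are closed and depend measurably on $t$. Suppose that for a.e. $t$ all the sets $Q(t,y)$ have property $Q(S(t),p)$.*

*Let $(z_k^0(t),z_k(t))\in Q(t,y_k(t))$ a.e. Assume that $y_k\to y$ in measure, that $z_k\to z$ $S$-weakly with $\sup\|z_k\|_p<\infty$, and that the $z_k^0$ are bounded in $L_1$ with equi-integrable negative parts. Then there is $z^0\in L_1(T)$ with*

$$(z^0(t),z(t))\in Q(t,y(t))\ \text{ a.e.},\qquad\int_Tz^0\le\liminf_k\int_Tz_k^0.$$

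*Proof.* Pass to a subsequence which realizes the lower limit and along which $(z_k^0,z_k)$ generates a Young measure $\tilde\sigma_t$. We use the standard properties of Young measures [1]. For a.e. $t$, the measure $\tilde\sigma_t$ belongs to $\mathcal P$, and its $z$-marginal has finite $p$-th moment (compact support if $p=\infty$). Its barycenter has the form $(z^0(t),z(t))$, with $z^0\in L_1$ and $\int z^0\le\lim\int z^0_k$. Testing with $\min(1,\operatorname{dist}(\cdot,\mathcal Q(t)))$ shows that $\tilde\sigma_t$ is supported in $Q(t,y(t))$. It remains to prove that the Young measure $\sigma_t$ of $z_k-z$ lies in $\mathcal J(S(t))$ a.e.

By Lusin's theorem, it suffices to consider a density point $t_0\in E$ of a compact set $E\subset T$ on which $S(t)$ and $\sigma_t\in\mathcal P$ are continuous. Let $C_\delta$ be the cube of side $\delta$ centered at $t_0$. Put

$$E_\delta=E\cap C_\delta,\qquad S_0=S(t_0),\qquad w_{k,\delta}=1_{E_\delta}(z_k-z).$$

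By Lemma 2.1, as $k\to\infty$ we have $S(t,D)w_{k,\delta}\approx0$ on $E_\delta$ and $S_0(D)w_{k,\delta}\approx0$ on $C_\delta\setminus E_\delta$. Moreover,

$$\lim_k\|w_{k,\delta}\|_1=\int_{E_\delta}\int|w|\,d\sigma_t\,dt\le C\delta^n.$$

Applying (2.1) to $S-S_0$ gives

$$\limsup_k\,\delta^{-n}|\{t\in C_\delta:|S_0(D)w_{k,\delta}|>\lambda\}|\le C\lambda^{-1}\sup_{E_\delta}\|S(t)-S_0\|. \tag{2.3}$$

Rescale $C_\delta$ to the unit cube and regard $w_{k,\delta}$ as a function on $\mathbb T^n$. For fixed $\delta$ this sequence is null. The difference between the periodic and Euclidean operators $S_0(D)$, applied to it, therefore tends to zero at every interior point. So (2.3) holds on the torus as well. As $k\to\infty$ and then $\delta\to0$, the laws of the rescaled functions tend to $\sigma_{t_0}$ in $\mathcal P$.

A diagonal sequence $w_j$ thus has means tending to zero, laws tending to $\sigma_{t_0}$, and $S_0(D)w_j\approx0$. Lemma 2.2 gives $\sigma_{t_0}\in\mathcal J(S_0)$. ∎

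## 3. A PRELIMINARY LOWER CLOSURE THEOREM AND ITS CONVERSE

A *control system* on $T$ consists of a set $M$ of points $(t,y,u)$, with $y,u$ in Euclidean spaces, and a function $(f_0,f):M\to\mathbb R^{1+r}$. Both are measurable for the product of the Lebesgue sets of $T$ with the Borel sets. Put

$$U(t,y)=\{u:(t,y,u)\in M\},\qquad I[y,u]=\int_Tf_0(t,y(t),u(t))\,dt,$$

$$\tilde Q(t,y)=\{(z^0,z):z^0\ge f_0(t,y,u),\ z=f(t,y,u)\text{ for some }u\in U(t,y)\}.$$

State constraints are expressed by letting $U(t,y)$ be empty. The system is *regular* if, for a.e. $t$, the graph $\mathcal Q(t)$ of $y\mapsto\tilde Q(t,y)$ is closed.

We use the projection and selection theorems [8, Chapter III]: a product measurable subset of $T\times Z$, with $Z$ Polish, has a measurable projection on $T$ and a measurable selection over that projection. In particular, $\mathcal Q(t)$ depends measurably on $t$.

Fix $p\in[1,\infty]$ and a constraint field $S$. A triple $(y,z,u)$ of measurable functions is *admissible* if

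$$u\in U(t,y)\ \text{ and }\ z=f(t,y,u)\ \text{ a.e.},\qquad z\in L_p,\qquad f_0(t,y,u)\in L_1.$$

We consider admissible triples $(y_k,z_k,u_k)$ such that

$$\begin{gathered}y_k\to y\text{ in measure},\qquad z_k\to z\ \ S\text{-weakly},\qquad\sup_k\|z_k\|_p<\infty,\\ \text{the negative parts of }f_0(t,y_k,u_k)\text{ are equi-integrable.}\end{gathered} \tag{3.1}$$

*Lower closure* means the following. Whenever (3.1) holds and $\liminf I[y_k,u_k]\le a_0<\infty$, there is a measurable $u$ with $u\in U(t,y)$ and $z=f(t,y,u)$ a.e., such that $f_0(t,y,u)^+\in L_1$ and $I[y,u]\le a_0$. If $f_0\ge-\psi(t)$ with $\psi\in L_1$, the last condition in (3.1) is automatic and the limit triple is admissible.

**Theorem 3.1 (a lower closure theorem).** *Let the system be regular.*

(a) *If for a.e. $t$ all the sets $\tilde Q(t,y)$ have property $Q(S(t),p)$, then lower closure holds.*

(b) *The converse is true if $f_0\ge-\psi(t)$ for some $\psi\in L_1(T)$ and an admissible triple exists.*

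*Proof.* (a) Apply Theorem 2.1 with $z_k^0=f_0(t,y_k,u_k)$, along a subsequence realizing the lower limit. Then select $u(t)\in U(t,y(t))$ measurably with $f=z(t)$ and $f_0\le z^0(t)$.

(b) Suppose that the condition in (a) fails. The triples $(t,y,\tilde\sigma)$ for which $\tilde\sigma$ violates the definition for $\tilde Q(t,y)$ form a product measurable set. Indeed, the conditions on the support and the barycenter are expressed by the distance from $\mathcal Q(t)$, and the moment condition is Borel. Also, $\mathcal J(S(t))$ is the closure of countably many laws which are measurable in $t$: take the real trigonometric polynomials with rational coefficients and mean zero, and project the coefficients onto $\mathcal V(t,\xi)$.

By selection and Lusin's theorem, there is a compact set $E$, $|E|>0$, carrying continuous violating data $y(t)$, $\tilde\sigma_t$. We may assume that the projections onto $\mathcal V(t,\xi)$, $\xi\in\mathbb Z^n\setminus\{0\}$, are continuous on $E$. We may also assume that the $z$-marginals have uniformly bounded $p$-th moments, or uniformly bounded supports if $p=\infty$. The barycenters satisfy

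$$(b^0(t),b(t))\notin\tilde Q(t,y(t)),\qquad t\in E. \tag{3.2}$$

*Step 1.* Fix $k$. We construct a trigonometric polynomial in $\theta$,

$$\zeta_k(t,\theta)=(\zeta_k^0(t,\theta),\ b(t)+\varphi_k(t,\theta)),$$

with bounded measurable coefficients on $E$, such that $\varphi_k(t,\cdot)$ is an $S(t)$-polynomial and $\kappa(\operatorname{law}\zeta_k(t,\cdot),\tilde\sigma_t)<1/k$.

For a single $t$, choose $\varphi$ so that the law of $b(t)+\varphi$ is close to the $z$-marginal. Since the torus is nonatomic, it carries a function $(Z^0,Z)$ with law $\tilde\sigma_t$ and with $Z$ close to $b(t)+\varphi$ in $L_1$. Approximate $Z^0$ in $L_1$ by a polynomial. After projection of the coefficients of $\varphi$, the same choice serves at nearby points of $E$. A finite covering gives $\zeta_k$.

*Step 2.* Writing $a=(a^0,a')$, put

$$d_k(t,\zeta)=\min_{a\in\operatorname{supp}\tilde\sigma_t}\big(|a-\zeta|+k^{-1}|a'|^p\big),$$

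with the last term omitted if $p=\infty$. This function is 1-Lipschitz in $\zeta$, and $\int d_k(t,\cdot)\,d\tilde\sigma_t\le C/k$. By the Riemann–Lebesgue lemma,

$$\lim_{N\to\infty}\int_Ed_k(t,\zeta_k(t,Nt))\,dt=\int_E\int_{\mathbb T^n}d_k(t,\zeta_k(t,\theta))\,d\theta\,dt\le C/k.$$

For large $N_k$, a measurable minimizer $a_k(t)\in\tilde Q(t,y(t))$ therefore satisfies

$$\|a_k-\zeta_k(t,N_kt)\|_{L_1(E)}\le C/k,\qquad\|a_k'\|_p\le C. \tag{3.3}$$

For fixed $k$ and $N\to\infty$, the functions $1_E\varphi_k(t,Nt)$ tend weakly to zero. The law of $\zeta_k(t,Nt)$ on $E$ tends to a measure within $1/k$ of the average of the $\tilde\sigma_t$. Moreover, $S(t,D)[1_E\varphi_k(t,Nt)]\to0$ in measure. This follows from $S(t,\xi)c_\xi(t)=0$ and from Plancherel's theorem, which gives

$$\|(Y_l(D)-Y_l(\xi/|\xi|))(c\,e^{2\pi iN\xi\cdot t})\|_2\to0\qquad(c\in L_2).$$

Let $N_k$ increase sufficiently fast. The laws of the $a_k$ then converge in $\mathcal P$, so the $a_k$ are equi-integrable. By (3.3) and (2.1), $1_E(a_k'-b)\to0$ $S$-weakly, and $\int_Ea_k^0\to\int_Eb^0$.

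*Step 3.* On $E$, take $y_k=y$ and $z_k=a_k'$, and select $u_k\in U(t,y)$ with $f=a_k'$ and $f_0\le a_k^0$. Off $E$, use a fixed admissible triple whose control minimizes $f_0$ pointwise for its $y$ and $z$. Such a control exists because the sets $\tilde Q$ are closed and $f_0\ge-\psi$.

These triples satisfy (3.1). Any control generating the limit costs at least as much as the fixed one off $E$. By (3.2), it has $f_0>b^0$ a.e. on $E$. Its cost thus exceeds $\limsup I[y_k,u_k]$, and lower closure fails. ∎

## 4. LOWER CLOSURE THEOREMS FOR PROBLEMS WITH DISTRIBUTED AND BOUNDARY CONTROLS

Let $G\subset\mathbb R^\nu$, $\nu\ge2$, be bounded and measurable. Let $\Gamma\subset\partial G$ be a finite disjoint union of pieces $\Gamma_j$, each a bi-Lipschitz image of a bounded measurable set $T_j\subset\mathbb R^{\nu-1}$. Let $\mu$ be a measure on $\Gamma$ whose density in these coordinates lies between two positive constants. Constraint fields and the corresponding convergence on $\Gamma$ are understood on each $T_j$.

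We take a control system $(M,f_0,f)$ on $G$, with sets $U,\tilde Q$ and triples $(y,z,u)$. We also take a system $(\mathring M,g_0,g)$ on $\Gamma$, with sets $V,\tilde R$ and triples $(\mathring y,\mathring z,v)$. The cost is

$$I[y,\mathring y,u,v]=\int_Gf_0(t,y,u)\,dt+\int_\Gamma g_0(t,\mathring y,v)\,d\mu.$$

**Theorem 4.1 (a lower closure theorem).** *Let both systems be regular. Let $S,\mathring S$ be constraint fields on $G,\Gamma$, and let $1\le p,\mathring p\le\infty$.*

(a) *Suppose that, for almost all $t$ in $G$ and in $\Gamma$ respectively, all sets $\tilde Q(t,y)$ have property $Q(S(t),p)$ and all sets $\tilde R(t,\mathring y)$ have property $Q(\mathring S(t),\mathring p)$. Let sequences of admissible triples satisfy (3.1) on $G$ and its analogue on $\Gamma$, with*

$$\liminf_k I[y_k,\mathring y_k,u_k,v_k]\le a_0<\infty.$$

*Then there are measurable $u,v$ with*

$$u\in U(t,y),\quad z=f(t,y,u)\ \text{ a.e. on }G,\qquad v\in V(t,\mathring y),\quad\mathring z=g(t,\mathring y,v)\ \text{ a.e. on }\Gamma,$$

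*such that both cost integrands have integrable positive parts and $I[y,\mathring y,u,v]\le a_0$.*

(b) *Suppose that $f_0$ and $g_0$ are bounded below by integrable functions of $t$, and that each system has an admissible triple. Then both properties in* (a) *are necessary for its conclusion to hold for all such sequences.*

*Proof.* Absorb the density of $\mu$ into $g_0$. This multiplies $z^0$ by a positive function of $t$ and preserves the hypotheses. The integrals over $G$ and over the $T_j$ are bounded below. We may therefore assume that each converges, with sum at most $a_0$. Apply Theorem 3.1(a) to each and add.

For (b), use the construction of Theorem 3.1(b) on a piece where the property fails. On the other pieces use fixed triples of pointwise minimal cost. ∎

**Remark 1.** Let $S$ be the projection onto the last $r-\rho$ coordinates. Then $S$-weak convergence means weak convergence of the first $\rho$ components and strong convergence of the others. The measures in $\mathcal J(S)$ are supported in $\mathbb R^\rho\times\{0\}$. Hence $Q(S,1)$ holds whenever the sections with $z^{\rho+1},\dots,z^r$ fixed are convex.

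The identity defining Cowles's property $Q(\rho+1)$ represents these sections as intersections of closed convex sets. Since his set $A$ is closed, it also gives a closed graph. The same applies on $\Gamma$, so Theorem 4.1(a) contains [11, Theorem 4.1]. (For $\nu=1$ the set $\Gamma$ is finite, and the boundary part follows directly from the closed graph.)

We now turn to elliptic state equations. Let $G$ be a bounded Lipschitz domain, $\Gamma=\partial G$, $\mu$ the surface measure, and $n=\nu-1$. Choose each $\Gamma_j$ relatively compact in a coordinate cylinder in which $G$ is given by $t^\nu>h(t')$, with $h$ Lipschitz on $\mathbb R^n$. We use $t'$ as the coordinate on $\Gamma_j$, and write $\mathbf n=(-\nabla h(t'),1)$ for the inner normal.

Let

$$L=L(t,\partial)=\sum_{|\alpha|=d}A_\alpha(t)\partial^\alpha,\qquad d\ge1,$$

where the $A_\alpha$ are real square matrices, Lipschitz on $\overline G$, and $\det L(t,\eta)\ne0$ for $t\in\overline G$ and real $\eta\ne0$. Lower order terms and distributed controls belong on the right side of an equation for $Lx$.

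The symmetric tensor $X=D^{d-1}x$ satisfies a first order system

$$\sum_iB_i(t)\partial_iX=(0,Lx).$$

Its first rows say that $DX$ is symmetric. The remaining rows express $Lx$ through $DX$. Put $B(t,\eta)=\sum B_i(t)\eta_i$. For real $\eta\neq0$, the first rows of $B(t,\eta)X=0$ force $X=(\eta^\beta a)_{|\beta|=d-1}$, and the others give $L(t,\eta)a=0$. Thus $B(t,\eta)$ is injective, with left inverse $B^+=(B^{\mathsf T}B)^{-1}B^{\mathsf T}$.

Fix $1<q<\infty$. A *state* is a function $x\in W^{d-1}_q(G)$ with $Lx\in L_1(G)$ for which some $\gamma X\in L_1(\Gamma)$ satisfies Green's formula

$$\sum_i\partial_i(1_GB_iX)=1_G\sum_i\partial_i(B_iX)+B(t,\mathbf n/|\mathbf n|)\,\gamma X\,\mu\qquad\text{in }\mathcal D'(\mathbb R^\nu). \tag{4.1}$$

By injectivity, $\gamma X$ is unique. Every $x\in W_1^d(G)\cap W_q^{d-1}(G)$ is a state, with $\gamma X$ the usual trace.

For a.e. $t\in\Gamma_j$ and $\xi\in\mathbb R^n\setminus\{0\}$, put $\hat\xi=(\xi,0)$ and $\tilde\partial=2\pi i\hat\xi+\mathbf n\,d/ds$. The Cauchy data of the decaying waves in the tangent half-space form the space

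$$\mathcal V(t,\xi)=\{(\tilde\partial^\beta a(0))_{|\beta|=d-1}:\ L(t,\tilde\partial)a=0,\ \ a(s)\to0\text{ as }s\to+\infty\}. \tag{4.2}$$

Define

$$\mathring S(t,\xi)=\frac1{2\pi i}\oint B(t,\hat\xi+\lambda\mathbf n)^+B(t,\mathbf n)\,d\lambda. \tag{4.3}$$

Here the integrand is continued as a rational function of $\lambda$, and the contour runs clockwise around its poles in $\operatorname{Im}\lambda<0$.

**Lemma 4.1.** *$\mathring S$ is a constraint field, and $\ker\mathring S(t,\xi)=\mathcal V(t,\xi)$.*

*Proof.* There are no real poles, so $\mathring S$ is smooth in $\xi$. It is homogeneous of degree zero and measurable in $t$. Fix $t,\xi$, and put $\mathcal B=B(t,\tilde\partial)$.

Choose $e\perp\mathbf n$ with $\hat\xi\cdot e\ne0$. If $\mathcal BY=0$, the symmetry relations give $Y=(\tilde\partial^\beta a)$ for $a=(2\pi i\hat\xi\cdot e)^{1-d}Y[e,\dots,e]$. Thus the decaying solutions of $\mathcal BY=0$ and of $L(t,\tilde\partial)a=0$ correspond bijectively. Since $B(t,\mathbf n)$ is injective, $Y$ is determined by $Y(0)$.

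It follows that $\dim\mathcal V(t,\xi)$ is the number of roots of $\det L(t,\hat\xi+\lambda\mathbf n)$ in $\operatorname{Im}\lambda>0$. This number is locally constant in $\xi$. Conjugation gives $\mathcal V(t,-\xi)=\overline{\mathcal V(t,\xi)}$, so it is constant also when $n=1$.

For a vector $c$, let $Y(s)$ have Fourier transform $(2\pi i)^{-1}B(t,\hat\xi+\lambda\mathbf n)^+B(t,\mathbf n)c$. This transform is rational and equals $c/(2\pi i\lambda)+O(\lambda^{-2})$. Hence $Y$ is a decaying exponential polynomial on each half-line, and

$$Y(0+)-Y(0-)=c,\qquad Y(0-)=\mathring S(t,\xi)c,\qquad\mathcal B^*\big(\mathcal BY-B(t,\mathbf n)c\,\delta_0\big)=0.$$

If $c\in\mathcal V(t,\xi)$, the corresponding decaying solution, extended by zero to $s<0$, has this Fourier transform. So $Y(0-)=0$.

Conversely, let $Y(0-)=0$. Integration by parts on $s<0$ gives $\mathcal BY=0$ there, and hence $Y=0$ there. The function $R=1_{s>0}\mathcal BY$ then satisfies $\mathcal B^*R=0$ on the whole line. In particular, $B(t,\mathbf n)^{\mathsf T}R(0+)=0$. Integration by parts on $s>0$ now gives $\int|R|^2=0$. Therefore $c=Y(0+)\in\mathcal V(t,\xi)$. ∎

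We shall need three known consequences of the Coifman–McIntosh–Meyer theorem ([10], [16, §3], [23, Chapter 2]). Let $\Phi$ be odd, smooth on $\mathbb R^{n+1}\setminus\{0\}$, and homogeneous of degree $-n$. Write $t=(t',h(t'))$.

(i) For $w\in L_1$, the principal value

$$H_hw(t')=\text{p.v.}\int\Phi(t'-\tau',h(t')-h(\tau'))\,w(\tau')\,d\tau'$$

exists a.e., and $H_h$ is of weak type (1,1).

(ii) If $\mathfrak m$ is a finite measure carried by $\{\tau^\nu\ge h(\tau')\}$, then

$$|\{t':\sup_{\varepsilon>0}|\Phi*\mathfrak m(t-\varepsilon e_\nu)|>\lambda\}|\le C\|\mathfrak m\|/\lambda.$$

(iii) If $\mathfrak m$ is the image of $w\,d\tau'$ on the graph, then $\Phi*\mathfrak m(t-\varepsilon e_\nu)\to H_hw(t')+c_\Phi w(t')$ a.e. as $\varepsilon\downarrow0$. The factor $c_\Phi$ depends only on $\Phi$ and $\nabla h(t')$.

The constants are at most $C(n,\operatorname{Lip}h)$ times the norm of finitely many derivatives of $\Phi$ on the sphere. By expansion in spherical harmonics, (i)–(iii) persist for kernels $\Phi_t$ depending measurably on $t$ with uniformly bounded derivatives on the sphere.

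**Theorem 4.2 (a lower closure theorem for elliptic state equations).** *Let $G$, $L$, $q$ and $\mathring S$ be as above. Consider the following condition on a sequence $\mathring z_k$ and states $x_k$:*

$$\begin{gathered}x_k\to x\text{ weakly in }W_q^{d-1}(G),\qquad Lx_k\text{ converges weakly in }L_1(G),\\ \mathring z_k\to\mathring z\text{ weakly in }L_1(\Gamma),\qquad\mathring z_k-\gamma X_k\text{ converges strongly in }L_1(\Gamma).\end{gathered} \tag{4.4}$$

(a) *Under (4.4), $x$ is a state, $\gamma X_k\to\gamma X$ weakly in $L_1(\Gamma)$, and $\mathring z_k\to\mathring z$ $\mathring S$-weakly. Consequently Theorem 4.1(a) holds with (4.4) in place of $\mathring S$-weak convergence. In particular, it applies to the boundary equations $\gamma D^{d-1}x=g(t,\mathring y,v)$.*

(b) *Let a regular system on $\Gamma$ have an admissible triple and an integrable lower bound for $g_0$. Suppose that lower closure on $\Gamma$ holds for all admissible sequences which satisfy (3.1) and, for some states $x_k$, (4.4). Then for a.e. $t$ all the sets $\tilde R(t,\mathring y)$ have property $Q(\mathring S(t),\mathring p)$.*

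*Proof.* (a) Passing to the limit in (4.1) proves the first two assertions. Subtract the limits. Then $X_k\to0$ weakly in $L_q(G)$, and both $\gamma X_k$ and $\chi_k=\sum\partial_i(B_iX_k)$ are null. By (2.1), it suffices to prove that $\mathring S(t,D)\gamma X_k\approx0$ on each $T_j$.

*Step 1.* For $t\in\Gamma_j$, let $\Phi_t$ have Fourier transform $(2\pi i)^{-1}B(t,\eta)^+$. This kernel is odd, smooth off the origin, and homogeneous of degree $-n$. Convolution with it is a left inverse of the constant coefficient operator $B(t,\partial)$ on compactly supported distributions. By (4.1),

$$B(t,\partial)(1_GX_k)=\mathfrak m_k+1_G\chi_k+\sum_i\partial_i\big(1_G(B_i(t)-B_i)X_k\big),$$

where $\mathfrak m_k$ is the boundary term in (4.1). Convolve with $\Phi_t$ and evaluate at the exterior point $t-\varepsilon e_\nu$. The left side gives zero.

Let $G_\delta$ be the part of the cylinder where $0<\tau^\nu-h(\tau')<\delta$. We split the two volume integrals into their parts over $G_\delta$ and $G\setminus G_\delta$. On $G\setminus G_\delta$ the kernels converge uniformly, as $\varepsilon\to0$, to bounded functions. The resulting contributions tend to zero for each $t$ as $k\to\infty$.

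The contribution of $1_{G_\delta}\chi_k$ is small in measure for small $\delta$, uniformly in $k$, even after taking the supremum in $\varepsilon$. This follows from (ii) and equi-integrability.

In the last term the kernel is at most $C|t-\tau|^{-n}$, because $B_i$ is Lipschitz and $|t-\varepsilon e_\nu-\tau|\ge c|t-\tau|$ for $\tau\in G$. Its contribution from $G_\delta$ thus has a majorant, independent of $\varepsilon$, with $L_1(\Gamma_j)$ norm at most

$$C\int_{G_\delta}|X_k(\tau)|\,\big(1+|\log\operatorname{dist}(\tau,\Gamma)|\big)\,d\tau.$$

By Hölder's inequality this tends to zero with $\delta$, uniformly in $k$. We conclude that

$$\lim_{\varepsilon\downarrow0}\Phi_t*\mathfrak m_k(t-\varepsilon e_\nu)\approx0\quad\text{on }\Gamma_j. \tag{4.5}$$

*Step 2.* Form $H_h$ with the kernels $\Phi_t$. Let $H^\flat$ be the principal value operator with kernel $\Phi_t(t'-\tau',\nabla h(t')\cdot(t'-\tau'))$. We claim that

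$$H_hw_k\approx H^\flat w_k\quad\text{for every null sequence }w_k\text{ on }T_j. \tag{4.6}$$

Let $0<\eta<1$. By Rademacher's theorem, almost all of $T_j$ is a countable disjoint union of measurable sets $E$ of the following kind: for some linear function $\ell$, the difference $h-\ell$ is $\eta$-Lipschitz on $E$, and $|\nabla h-\nabla\ell|\le\eta$ on $E$. Write $h=\ell+\eta\psi$ on $E$, with $\psi$ 1-Lipschitz on $\mathbb R^n$. The kernels

$$(\tau',b)\mapsto\eta^{-1}\big[\Phi_t(\tau',\ell(\tau')+\eta b)-\Phi_t(\tau',\ell(\tau'))\big]$$

are odd and homogeneous of degree $-n$. On the part of the sphere where $|b|\le2|\tau'|$, their derivatives are bounded uniformly in $\eta$. Multiply them by an even homogeneous cutoff supported in that cone and equal to 1 for $|b|\le|\tau'|$. Then (i), applied on the graph of $\psi$, shows that $1_E(H_h-H_\ell)1_E$ has weak type norm $O(\eta)$.

The same bound holds for $1_E(H^\flat-H_\ell)$, by the flat case of (i). By Lemma 2.1, we may replace $w_k$ by $1_Ew_k$ when evaluating on $E$. Summing over the sets $E$ gives

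$$\limsup_k|\{t'\in T_j:|(H_h-H^\flat)w_k|>\lambda\}|\le C\eta\lambda^{-1}\sup_k\|w_k\|_1.$$

Since $\eta$ is arbitrary, (4.6) follows.

*Step 3.* The part of $\mathfrak m_k$ outside the cylinder contributes to (4.5) a term which tends to zero pointwise. Inside the cylinder, $\mathfrak m_k=B(\tau,\mathbf n(\tau))\gamma X_k\,d\tau'$. By Lemma 2.1 we may restrict this density to $T_j$, and we may freeze its bounded matrix factor at $\tau=t$. Together with (iii) and (4.6), this turns (4.5) into

$$c_{\Phi_t}B(t,\mathbf n)\gamma X_k(t')+\text{p.v.}\int_{T_j}\Phi_t\big(t'-\tau',\nabla h(t')\cdot(t'-\tau')\big)B(t,\mathbf n)\,\gamma X_k(\tau')\,d\tau'\approx0.$$

By (iii) for the tangent plane, the frozen operator on the left is the exterior boundary value of the layer potential on that plane. The density $ce^{2\pi i\xi\cdot\tau'}$ has the potential $e^{2\pi i\hat\xi\cdot\tau}Y(\mathbf n\cdot\tau)$, with $Y$ as in Lemma 4.1. The symbol is therefore $c\mapsto Y(0-)=\mathring S(t,\xi)c$. This proves (a).

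(b) Suppose that the property fails on a subset of positive measure of some $T_j$. The proof of Theorem 3.1(b) gives a sequence violating lower closure, with

$$\mathring z_k=\mathring z+1_E\varphi_k(t',N_kt')+o(1)\quad\text{in }L_1(\Gamma).$$

Each $N_k$ may be taken as large as we please. By linearity and passage to real parts, (4.4) with $x=0$ will follow from this assertion.

*Let $c(t')\in\mathcal V(t,\xi)$ be bounded and measurable on $T_j$, and zero elsewhere. Given $\varepsilon>0$, for all large $N$ there is a smooth $x_N$ with*

$$\|x_N\|_{W_q^{d-1}(G)}+\|Lx_N\|_{L_1(G)}+\|\gamma D^{d-1}x_N-c\,e^{2\pi iN\xi\cdot t'}\|_{L_1(\Gamma)}<\varepsilon. \tag{4.7}$$

Let $h_N$ be the mollification of $h$ at scale $1/N$ by an even kernel. Boundedly, and at every point of differentiability,

$$N(h-h_N)\to0,\qquad\nabla h_N\to\nabla h,\qquad N^{1-i}D^ih_N\to0\quad(2\le i\le d).$$

Let $a(t',s)$ be smooth, with compact support in the base of the cylinder times $\mathbb R$. Put

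$$x_N(t)=N^{1-d}e^{2\pi iN\xi\cdot t'}a\big(t',N(t^\nu-h_N(t'))\big).$$

For $|\beta|\le d$, the chain rule gives, boundedly and a.e.,

$$N^{d-1-|\beta|}e^{-2\pi iN\xi\cdot t'}(\partial^\beta x_N)(t',h(t')+s/N)\to\tilde\partial^\beta a(t',s).$$

The support of $x_N$ lies in a layer of thickness $O(1/N)$, so the first term of (4.7) tends to zero. The other two tend to

$$\int\!\!\int_0^\infty|L(t,\tilde\partial)a|\,ds\,dt'+\int\big|(\tilde\partial^\beta a(t',0))_{|\beta|=d-1}-c(t')\big|\,|\mathbf n|\,dt'.$$

This expression is continuous for $a\in L_1(dt';W_1^d(0,\infty))$. It vanishes when $a(t',\cdot)$ is the decaying solution with data $c(t')$ in (4.2). That profile belongs to the space, since the spaces of decaying solutions vary continuously with $(t,\nabla h)$, which stays in a compact set. Approximating it by smooth compactly supported profiles proves (4.7). ∎

**Remark 2.** The necessity in (b) refers to the class (4.4), which allows a strongly convergent term in the boundary equations. We do not assert it for the smaller class with $\mathring z_k=\gamma X_k$ exactly.

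## 5. CRITERIA FOR PROPERTY $Q(S,p)$

**Lemma 5.1.** *Let $1\le p<\infty$ and $\sigma\in\mathcal J_p(S)$. Then $\sigma$ is the limit of the laws of $S$-polynomials $\varphi_j$ for which $|\varphi_j|^p$ is equi-integrable.*

*Proof.* Only $p>1$ needs proof. Take $S$-polynomials $\psi_j$ whose laws tend to $\sigma$, and truncate them at heights tending slowly to infinity. This gives $g_j$ with $\|g_j-\psi_j\|_1\to0$ and $\int|g_j|^p\to\int|w|^pd\sigma$. Hence $|g_j|^p$ is equi-integrable.

So is $|P(D)g_j|^p$, because $P(D)$ is bounded on $L_p$ and on $L_{2p}$. Also $P(D)g_j=P(D)(g_j-\psi_j)\approx0$. Thus $P(D)g_j\to0$ in $L_p$. Take for $\varphi_j$ suitable Fejér means of $g_j-P(D)g_j-\int g_j$. ∎

The next theorem applies on the boundary of a plane domain, for every system $L$ of §4. The relation between analytic discs and Jensen measures which lies behind it is classical; see Bu and Schachermayer [5].

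**Theorem 5.1.** *Let $n=1$, $1\le p<\infty$ and $\mathcal V=\ker S(1)$. Let $F$ be continuous, with $-C\le F(z)\le C(1+|z|^p)$. The set $\{z^0\ge F(z)\}$ has property $Q(S,p)$ if and only if*

$$\zeta\mapsto F(z+\operatorname{Re}(\zeta c))\ \text{ is subharmonic on }\mathbb C\quad\text{for all }z\in\mathbb R^r,\ c\in\mathcal V. \tag{5.1}$$

*Proof.* The property says that $F(z)\le\int F(z+w)\,d\sigma(w)$ for all $z$ and all $\sigma\in\mathcal J_p(S)$. The polynomials $\operatorname{Re}(ce^{2\pi i\theta})$, $c\in\mathcal V$, give the sub-mean value inequality, and hence (5.1).

Conversely, (5.1) makes $c\mapsto F(z+\operatorname{Re}c)$ plurisubharmonic on $\mathcal V$. Every $S$-polynomial has the form $\varphi=\operatorname{Re}\Pi(e^{2\pi i\theta})$, where $\Pi$ is a $\mathcal V$-valued polynomial with $\Pi(0)=0$. Hence $F(z)\le\int F(z+\varphi)\,d\theta$. Lemma 5.1 extends this to $\mathcal J_p(S)$. ∎

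In higher dimensions we use the following inequality. The device of smoothing a pair of measures and estimating the gradient of their quotient occurs, with the heat flow, in Gennaioli and Rindler [14]. Here it is combined with the Poisson extension and a Rellich identity.

**Lemma 5.2.** *There is $c=c(n)>0$ such that, on every flat $n$-torus with normalized measure and for every real trigonometric polynomial $\omega$,*

$$\int\exp\big(\Lambda\omega-c|\nabla\omega|^2\big)\,d\theta\ge1,\qquad\Lambda=(-\Delta)^{1/2}.$$

*Proof.* Put $b=2c\nabla\omega$. For a real trigonometric polynomial $\phi$, the function $\Lambda\phi-b\cdot\nabla\phi$ is nonnegative at a maximum point of $\phi$. The linear space of these functions thus contains no strictly negative function. By the Hahn–Banach theorem it is annihilated by a probability measure $\mathfrak m$:

$$\Lambda\mathfrak m+\operatorname{div}(b\mathfrak m)=0. \tag{5.2}$$

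Fix $\varepsilon>0$. For $s\ge0$ define $u>0$ and $\beta$ by

$$u=e^{-(s+\varepsilon)\Lambda}\mathfrak m,\qquad u\beta=-e^{-(s+\varepsilon)\Lambda}(b\mathfrak m).$$

Both $u$ and $u\beta$ are harmonic in $(\theta,s)$ and tend exponentially to constants, with $u\to1$. By (5.2), $\partial_su+\operatorname{div}(u\beta)=0$. Gradients of $u$ and $\beta$ are taken in $(\theta,s)$. Put

$$I_1=\iint s\,\frac{|\nabla u|^2}u\,ds\,d\theta,\qquad I_2=\iint s\,u\,|\nabla\beta|^2\,ds\,d\theta.$$

We have $\Delta(u\log u)=|\nabla u|^2/u$ and $\Delta(u|\beta|^2)=2u|\nabla\beta|^2$. Green's formula and the Schwarz inequality give

$$I_1=\int_{s=0}u\log u,\qquad2I_2\le\int_{s=0}u|\beta|^2\le\int|b|^2d\mathfrak m. \tag{5.3}$$

The field $e=(\beta,1)$ satisfies $e\cdot\nabla u=-u\operatorname{div}\beta$. Let $Z=|\nabla u|^2e-2(e\cdot\nabla u)\nabla u$. Since $u$ is harmonic,

$$\operatorname{div}Z=|\nabla u|^2\operatorname{div}\beta-2\sum_{i,j}\partial_ie_j\,\partial_iu\,\partial_ju,$$

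and

$$\operatorname{div}\Big(\frac{s^2}uZ\Big)=2s\frac{|\nabla u|^2}u+4s\,\partial_su\operatorname{div}\beta-s^2\frac{|\nabla u|^2}u\operatorname{div}\beta+\frac{s^2}u\operatorname{div}Z.$$

The left side has integral zero. The gradient estimate for positive harmonic functions gives $s|\nabla u|\le(n+1)u$. Each of the last three terms is therefore at most $C(n)\,s|\nabla\beta||\nabla u|$ in absolute value. Hence $I_1\le C_n(I_1I_2)^{1/2}$, and (5.3) yields

$$\int_{s=0}u\log u\le\tfrac12C_n^2\int|b|^2d\mathfrak m=2C_n^2c^2\int|\nabla\omega|^2d\mathfrak m.$$

Put $\Theta=\Lambda\omega-c|\nabla\omega|^2$. Jensen's inequality gives $\log\int e^\Theta\ge\int_{s=0}(\Theta u-u\log u)$. Testing (5.2) with $\omega$ gives $\int\Theta\,d\mathfrak m=c\int|\nabla\omega|^2d\mathfrak m$. Letting $\varepsilon\to0$, we obtain

$$\log\int e^\Theta\ge(c-2C_n^2c^2)\int|\nabla\omega|^2d\mathfrak m.$$

Take $c=1/(2C_n^2)$. ∎

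**Theorem 5.2.** *Let $L$ be a scalar operator of second order, so that $X=\nabla x$. Let $t\in\Gamma$ be a point where $\mathbf n$ exists, and let $K\subset\mathbb R^\nu$ be closed.*

(a) *If every line parallel to $\mathbf n$ meets $K$ in a convex set, then $\mathbb R\times K$ has property $Q(\mathring S(t),\infty)$.*

(b) *Let $\nu=2$ and $L=\Delta$. Then $\mathbb R\times K$ has property $Q(\mathring S(t),\infty)$ if and only if $\mathbb C\setminus K$ has no bounded component. For $1\le p<\infty$, it has property $Q(\mathring S(t),p)$ if and only if $|z|^p$ has no harmonic majorant on any component of $\mathbb C\setminus K$.*

For classical solutions in smooth domains, (a) parallels the stability of viscosity solutions of oblique boundary conditions [12]. Here the constraint holds only almost everywhere, on a Lipschitz boundary. The link between harmonic majorants and Hardy spaces used in (b) is classical; see Burkholder [6].

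*Proof.* (a) Let $A$ be the symmetric coefficient matrix at $t$, which we may take positive definite. Introduce linear coordinates $(z',z'')$ by

$$z\in(z',0)+\mathbb R\mathbf n,\qquad z''=-\frac{A\mathbf n\cdot z}{(A\mathbf n\cdot\mathbf n)^{1/2}}.$$

The lines parallel to $\mathbf n$ are those on which $z'$ is constant. We have $Az\cdot z=A'z'\cdot z'+(z'')^2$, with $A'$ positive definite. By (4.2), $\mathcal V(t,\xi)$ is spanned in these coordinates by $(2\pi i\xi,\,2\pi(A'\xi\cdot\xi)^{1/2})$. After linear changes of $\theta$ and $z'$, the $\mathring S(t)$-polynomials are thus the functions $(\nabla\omega,\Lambda\omega)$ on a flat torus.

Let $\sigma\in\mathcal J_\infty(\mathring S(t))$ be supported in $|w|\le R$, and let the laws of $(\nabla\omega_j,\Lambda\omega_j)$ tend to $\sigma$. Truncate $\Lambda\omega_j$ at height $R$, subtract the mean, and take a Fejér mean. This gives polynomials $\tilde\omega_j$ with $|\Lambda\tilde\omega_j|\le2R$ and $\|\Lambda\tilde\omega_j-\Lambda\omega_j\|_1\to0$. By the weak type bound, $\nabla\tilde\omega_j\approx\nabla\omega_j$.

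Apply Lemma 5.2 to $\lambda\tilde\omega_j$. For fixed $\lambda$ the integrands are uniformly bounded, so

$$\int\exp(\lambda w''-c\lambda^2|w'|^2)\,d\sigma(w)\ge1\qquad(\lambda\in\mathbb R). \tag{5.4}$$

Suppose that $z+\operatorname{supp}\sigma\subset K$ but $z\notin K$. By hypothesis, $\operatorname{supp}\sigma$ misses one of the closed half-lines $\{w'=0,\ \pm w''\ge0\}$. By compactness there is $\delta>0$ such that, on the support, either $\pm w''\le-\delta$ or $|w'|\ge\delta$. The integrand in (5.4) then tends uniformly to zero as $\lambda\to\pm\infty$. This contradiction proves (a).

(b) Here $\mathcal V(t,1)=\mathbb C(1,\pm i)$. The laws of the $\mathring S(t)$-polynomials are therefore those of $\Pi(e^{2\pi i\theta})$, with $\Pi$ a complex polynomial vanishing at $0$. Condition (5.1) is ordinary subharmonicity.

Suppose that $\sigma\in\mathcal J_p(\mathring S(t))$, that $z+\operatorname{supp}\sigma\subset K$, and that $z$ lies in a component $\Omega$ of $\mathbb C\setminus K$.

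If $p=\infty$, Theorem 5.1 gives $|\Pi(z)|\le\max_{z+\operatorname{supp}\sigma}|\Pi|$ for every polynomial $\Pi$. By Runge's theorem, $z$ lies in a bounded component of the complement of $z+\operatorname{supp}\sigma$. So $\Omega$ is bounded.

If $p<\infty$, let $\Omega'\Subset\Omega$ be a smooth domain containing $z$. Let $F$ equal $|\cdot|^p$ outside $\Omega'$ and its harmonic extension inside. Then $F$ is continuous and subharmonic, so $F(z)\le\int|z+w|^pd\sigma$. Letting $\Omega'$ increase to $\Omega$, we obtain a harmonic majorant by Harnack's theorem.

Conversely, let a component $\Omega$ be bounded (if $p=\infty$) or carry such a majorant (if $p<\infty$). Then $\Omega$ is hyperbolic, and its universal covering map $\Pi$ from the unit disc belongs to $H^p$. The radial limits of a covering map cannot lie in $\Omega$, so they lie in $\partial\Omega\subset K$ a.e. The boundary function of $\Pi-\Pi(0)$ is an $L_1$ limit of polynomials vanishing at $0$. Its law thus belongs to $\mathcal J_p(\mathring S(t))$, while $\Pi(0)\notin K$. ∎

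**Remark 3.** The exponent $\infty$ in (a) cannot be lowered. In the plane, let $K$ consist of two lines parallel to $\mathbf n$. On the strip between them, $|z|^p$ has a harmonic majorant for every finite $p$.

### Examples

In both examples $G$ is a bounded Lipschitz domain. We minimize

$$I=\int_G(x^2+|\nabla x|^2+u^2)\,dt+\int_\Gamma\big((\gamma x-1)^2+F(t,v)\big)\,d\mu$$

over states $x\in W_2^1(G)$ with $\Delta x=u\in L_2(G)$. The boundary conditions will keep $\gamma\nabla x$ bounded.

A minimizing sequence then has a subsequence satisfying (4.4) with $\mathring z_k=\gamma\nabla x_k$. Along it, $y_k=x_k$ and $\mathring y_k=\gamma x_k$ converge strongly in $L_2$. In $G$ we take $z=(\nabla x,\Delta x)$ and $S=0$, and the sets $\tilde Q$ are convex. By Theorem 4.2, an optimal solution exists once there is an admissible element and the sets $\tilde R$ have property $Q(\mathring S(t),\infty)$.

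**Example 1.** Let $\nu=2$ and $\gamma\nabla x=(\cos v,\sin v)$, with $0\le v\le\alpha<2\pi$. Let $F=F(v)\ge0$ be any continuous function. The function $x=t^1$ is admissible.

By Theorem 5.2(b), any measure on this arc which occurs in the definition of $Q(\mathring S(t),\infty)$ has its barycenter on the arc. By strict convexity of the disc, it is a point mass. So the sets $\tilde R$ have the required property, and an optimal solution exists.

In [11, Example 2] the same boundary equation, on the full circle, is handled by imposing a bound on all second derivatives, which forces strong convergence of $\gamma\nabla x_k$. On a proper arc no such bound is needed. On the full circle the property fails, by Theorem 5.2(b).

**Example 2.** Let $\nu\ge2$. Let $K_0\subset\mathbb R^\nu$ be any compact set containing $0$, and let $\Psi$ be any bounded continuous function with $|\Psi(0,0)|\le1$. Write $v_{\rm tan}$ and $v_{\rm nor}$ for the tangential and normal components of $v\in\mathbb R^\nu$. Impose

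$$\gamma\nabla x=v,\qquad v_{\rm tan}\in K_0,\qquad|v_{\rm nor}-\Psi(\gamma x,v_{\rm tan})|\le1,$$

and take $F=|v-a(t)|^2$ with $a\in L_2(\Gamma)$. The function $x=0$ is admissible.

Each $\tilde R(t,\mathring y)$ is the intersection of a convex epigraph with a set covered by Theorem 5.2(a). An optimal solution therefore exists. In general these sets are not convex, and the cost gives only weak compactness of $\gamma\nabla x_k$, so [11, Theorem 4.1] does not apply.
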